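# Shortcut Removal Without Overlap: The Exchange Rate Between Majority and Minority Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causally motivated shortcut removal reweights the data until the main and auxiliary labels are independent. It therefore depends on minority examples, in which the two labels disagree. We ask how many of these the causal graph really requires. Majority data alone identify the optimal risk-invariant predictor exactly up to the set of calibrated predictors. For linear predictors and noisy inputs, we show that $n$ majority and $m\gtrsim\log n$ minority examples give local minimax excess risk of order $1/(m+n^{1/\beta})$, where $\beta$ is the order of vanishing of a calibration error. One kernel penalty attains this rate without knowing $\beta$, while weighted MMD regularization cannot beat $1/m$. Gaussian groups with a common covariance have $\beta=\infty$. Non-Gaussian independent factors have $\beta<\infty$, and every positive integer occurs. Generic clustered data have $\beta=1$ and, given a lower bound on the signal, need no minority examples.

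## 1 INTRODUCTION

A classifier that sees water birds only on water, and land birds only on land, may learn the background instead of the bird. Makar et al. (2022) remove such shortcuts by combining importance weights with a Maximum Mean Discrepancy (MMD) penalty derived from a causal graph. The weights require *overlap*: each type of bird must sometimes appear on each background.

This requirement seems unavoidable. Makar and D'Amour (2022) remark that behavior on unobserved label combinations cannot be learned. In related nonparametric models, the minority count alone determines the minimax rate (Chatterji et al., 2022).

Here we ask whether the causal graph can substitute for minority examples. The graph implies that the optimal risk-invariant predictor stays calibrated even when bird and background agree perfectly. This constraint can be checked on majority data, with no importance weights.

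Our contributions are as follows. (1) We show that calibration is the only constraint that majority data place on the predictor. (2) We find the local minimax rate in both sample sizes, and give an estimator that attains it. In this rate, $m$ minority examples are worth $m^\beta$ majority examples. (3) We compute or bound $\beta$ for several families. Whenever it is finite, excess risk $\epsilon$ takes $O(\log(1/\epsilon))$ minority examples, whereas weighted MMD regularization needs $\Omega(1/\epsilon)$.

## 2 PRELIMINARIES

**Setup.** The input is $X\in\mathbb R^d$ with $d\ge2$. The main label $Y$ and auxiliary label $V$ are binary. Let $Q_{yv}$ be the law of $X$ given $(Y,V)=(y,v)$. We call $\mu=Q_{00}$ and $\nu=Q_{11}$ the *majority laws*. The data are $n$ independent draws from each majority law and $m\le n$ from each of $Q_{10}$ and $Q_{01}$.

The target family $\mathcal P$ fixes the four laws and $P(Y=1)=1/2$, and lets $P(V\mid Y)$ vary. Its unconfounded member $P^\circ$ gives each group probability $1/4$. We write $R_P$ for the logistic risk, $\sigma$ for the sigmoid, and $s_\#\mu$ for the law of $s(X)$ under $\mu$.

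**Assumptions.** We call $Q=(Q_{yv})$ a *model* if it is compatible with the graph of Makar et al. (2022). That is, some unknown statistic $X^*=e(X)$ satisfies
$$X^*\perp V\mid Y,\qquad X\perp Y\mid (X^*,V).\tag{1}$$
By their Proposition 1, $f_{\rm rinv}(x)=P^\circ(Y=1\mid X=x)$ is optimal among predictors whose risk is constant on $\mathcal P$. We measure performance by
$$\mathcal E_Q(f)=R_{P^\circ}(f)-R_{P^\circ}(f_{\rm rinv}).$$

### 2.1 What the Majority Groups Identify

**Definition 1.** A score $s:\mathbb R^d\to\mathbb R$ is *calibrated* for $(\mu,\nu)$ if $s_\#\nu(dt)=e^t\,s_\#\mu(dt)$.

Equivalently, $P(Y=1\mid s(X))=\sigma(s(X))$ under the member of $\mathcal P$ with $V=Y$.

**Proposition 1.** *A model with majority laws $(\mu,\nu)$ and $f_{\rm rinv}=\sigma(s)$ exists if and only if $s$ is calibrated for $(\mu,\nu)$. It is then unique, with $Q_{10}=e^s\mu$ and $Q_{01}=e^{-s}\nu$.*

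Proofs are collected in the appendix.

### 2.2 Linear Models

As in the finite-sample analysis of Makar et al., we now take linear scores. Let $s_\theta(x)=w^\top x+b$, where $\theta=(w,b)$ ranges over a closed ball $\Theta$ centered at $0$. A model is *linear* if $f_{\rm rinv}=f_\theta:=\sigma(s_\theta)$ for some $\theta\in\Theta$.

We fix a linear model $Q^*$ with majority laws $(\mu,\nu)$. Its parameter $\theta^*$ is interior to $\Theta$ and has $w^*\neq0$. Throughout, its inputs are bounded signals observed in noise, which may be arbitrarily weak.

**Assumption 1.** $\mu$ and $\nu$ are the laws of $U_0+G_0$ and $U_1+G_1$, where $U_v$ is bounded, $G_v\sim N(0,\Sigma_v)$ is independent of $U_v$, and $\Sigma_v\succ0$.

Let $\mathcal C$ be the set of $\theta\in\Theta$ for which $s_\theta$ is calibrated. It always contains $0$ and $\theta^*$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $Q^*$, $\Theta$ and the kernel bandwidth, but not on $n$ or $m$.

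## 3 APPROACH

**Regularization without importance weights.** Let $k_\gamma$ be the radial basis function kernel on $\mathbb R$ with any fixed bandwidth, and let $\mathcal H$ be its reproducing kernel Hilbert space. Define
$$D(\theta)=\Big\|\mathbb E_\nu\big[\sigma(-s_\theta)\,k_\gamma(s_\theta,\cdot)\big]-\mathbb E_\mu\big[\sigma(s_\theta)\,k_\gamma(s_\theta,\cdot)\big]\Big\|_{\mathcal H}.$$
This is a version of the kernel calibration error of Kumar et al. (2018). The kernel embeds finite signed measures injectively, and $\sigma(t)=e^t\sigma(-t)$. Hence $D$ vanishes exactly on $\mathcal C$. Let $\hat D$ be its plug-in estimate from the majority examples.

**Method.** Let $\hat R$ be the importance-weighted empirical risk, which is the average of the four within-group empirical risks. Our estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \hat R(\theta)+\frac nm\,\hat D(\theta)^2.\tag{2}$$
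The penalty uses the majority examples to locate $\mathcal C$. The weighted loss then chooses among its points.

## 4 THEORY

We first describe how fast $D$ grows away from $\theta^*$. We then show that this growth determines the optimal rate.

### 4.1 The calibration exponent

Let $\Lambda_0,\Lambda_1$ be the cumulant generating functions of $\mu,\nu$, and set
$$\Phi_\theta(\lambda)=\Lambda_1(\lambda w)-\Lambda_0((\lambda+1)w)-b,\qquad \kappa_j(\theta)=\Phi_\theta^{(j)}(0).\tag{3}$$
Taking Laplace transforms in Definition 1 shows that $s_\theta$ is calibrated if and only if $\Phi_\theta\equiv0$. Let $p_\theta,q_\theta$ be the densities of $s_\theta$ under $\mu,\nu$, and define the weighted $\chi^2$ discrepancy
$$\Gamma(\theta)=\int(1+e^{-t})\,\frac{(q_\theta(t)-e^tp_\theta(t))^2}{q_\theta(t)}\,dt .$$

**Proposition 2.**

*(i) Near $\theta^*$, $\Gamma(\theta)\le C D(\theta)^2$.*

*(ii) For each sufficiently large $K$, $D(\theta)\asymp\sum_{j=0}^K|\kappa_j(\theta)|$ near $\theta^*$.*

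*(iii) Let $\omega(r)=\min_{\|\theta-\theta^*\|=r}D(\theta)$. As $r\downarrow0$, either $\omega(r)\asymp r^\beta$ for a rational $\beta\ge1$, or $\omega(r)=0$ for all small $r$.*

**Definition 2.** The *calibration exponent* of $Q^*$ is this $\beta$. In the second case we set $\beta=\infty$ and $n^{1/\beta}=1$.

Kernel distances are usually much weaker than $\chi^2$ distances. Part (i) says that here the kernel loses only a constant factor. By part (ii), $\beta$ does not depend on the bandwidth.

### 4.2 Bounding the excess risk

Let $\mathcal N_n$ be the set of linear models with $\|\theta-\theta^*\|\le r_0$ whose majority laws satisfy $\chi^2(\mu'\|\mu)\le1/n$ and $\chi^2(\nu'\|\nu)\le1/n$. It contains $Q^*$. Its other members need not satisfy Assumption 1. A *learner* $\tilde f$ is any map from data to predictors, linear or not.

**Proposition 3 (main result).** *There are $r_0,n_0,c,C>0$ such that the following hold for all $n\ge n_0$ and $1\le m\le n$.*

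*(i) The estimator (2) satisfies*
$$\sup_{Q\in\mathcal N_n}\mathbb E_Q\,\mathcal E_Q(f_{\hat\theta})\le \frac{C}{m+n^{1/\beta}}+Ce^{-cm}.$$

*(ii) Every learner satisfies*
$$\sup_{Q\in\mathcal N_n}\mathbb E_Q\,\mathcal E_Q(\tilde f)\ge \frac{c}{m+n^{1/\beta}}.$$

*(iii) Let $Q^0$ be the model with majority laws $(\mu,\nu)$ and $\theta=0$. A learner with expected excess risk at most $c$ under $Q^0$ has expected excess risk at least $ce^{-Cm}$ under $Q^*$.*

Parts (i) and (ii) match once $m$ exceeds a constant multiple of $\log n$. Under $Q^0$, the whole difference between $\mu$ and $\nu$ is a shortcut. Part (iii) shows that ruling this out must cost an exponential term.

The proof of (i) gives the same bound for $\mathbb E\|\hat\theta-\theta\|^2$. Since the loss is Lipschitz in the score, the square root of that bound also controls $\mathbb E\sup_{P\in\mathcal P}|R_P(f_{\hat\theta})-R_P(f_{\rm rinv})|$.

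**Comparison with weighted MMD regularization.** The weighted marginal MMD penalty and the conditional MMD penalty depend only on differences of scores. They are therefore functions of $w$ alone, and leave the intercept exposed to noise in the minority samples.

**Proposition 4.** *Let $1\le m\le n$, and let $\bar\theta$ minimize $\hat R(\theta)+\mathrm{pen}(w)$ over $\Theta$, for any data-dependent penalty. Then $\mathbb E\,\mathcal E_{Q^*}(f_{\bar\theta})\ge c/m$.*

This covers the objective of Makar et al. on our class, however its penalty weight and bandwidth are tuned.

**Learning with no overlap.** If the constant predictor is the only calibrated competitor, it suffices to exclude it.

**Proposition 5.** *Suppose that $\mathcal C=\{0,\theta^*\}$ and $0<\eta\le\|w^*\|$. With $m=0$, a minimizer of $\hat D$ over $\{\theta\in\Theta:\|w\|\ge\eta\}$ has expected excess risk at most $C_\eta n^{-1/\beta}$ under $Q^*$, and $\beta<\infty$.*

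## 5 EXAMPLES

### 5.1 Gaussian groups

Let $\mu=N(u_0,\Sigma)$ and $\nu=N(u_1,\Sigma)$. By (3), a score is calibrated exactly when $b=-\Lambda_0(w)$ and $w^\top\Sigma w=w^\top(u_1-u_0)$. This is an ellipsoid through $0$ and $w^*$, so $\beta=\infty$ and the optimal rate is $1/m$. In this standard model of spurious correlation, majority examples do not improve the rate.

### 5.2 Additive shortcuts

Let $\mu$ be the law of $U+G$, with $U$ bounded and $G\sim N(0,\Sigma)$ independent. Put $b^*=-\Lambda_0(w^*)$ and $Q_{10}=e^{s_{\theta^*}}\mu$. Let $Q_{y1}$ be the translate of $Q_{y0}$ by a vector $\Delta\perp w^*$. This is a linear model satisfying Assumption 1. Up to sign, $\Delta$ is the mean difference vector of Makar et al.

**Proposition 6.**

*(i) $\beta=1$ if and only if there is no $a\neq0$ such that $a^\top(\Delta-\Sigma w^*)=0$ and $\mathbb E[a^\top U\mid w^{*\top}U]$ is constant.*

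*(ii) Suppose that $U$ takes finitely many values, that these affinely span $\mathbb R^d$, and that their projections on $w^*$ are distinct. Then $\beta=1$, and $\mathcal C=\{0,\theta^*\}$ for almost every $\Delta\perp w^*$.*

For the clustered data in (ii), Proposition 5 gives excess risk $O(1/n)$ from a sample in which $Y=V$ always holds.

### 5.3 Independent factors

**Proposition 7.** *Suppose that each $U_v=u_v+\sum_j\xi_{vj}a_{vj}$ is a finite sum, with fixed vectors $u_v,a_{vj}$ and independent, bounded, nonconstant scalars $\xi_{vj}$. If the $a_{vj}$ together span a subspace of dimension at least $d-1$, then $\beta<\infty$.*

The estimator is not told of this structure. The factors may outnumber the dimensions, and their loadings may differ between the groups. Section 5.1 with $d=2$ shows that $d-1$ cannot be replaced by $d-2$.

### 5.4 Independent backgrounds

Let $X=(S,Z)$, with $S$ and $Z$ independent given $(Y,V)$. The law of the scalar $S$ depends only on $Y$. Given $Y=0$, it is a bounded nonconstant variable plus Gaussian noise. Given $Y=1$, its density is multiplied by $e^t$ and normalized. The background $Z$ is a bounded vector plus Gaussian noise, and its law depends only on $V$. Thus $w^*=(1,0)$.

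Let $\delta_j(a)$ be the $j$th cumulant of $a^\top Z$ given $V=1$, minus the same cumulant given $V=0$.

**Proposition 8.** *Suppose that $\delta_1,\dots,\delta_k$ have no common nonzero root, while $\delta_1,\dots,\delta_{k-1}$ have one at which their gradients are linearly independent. Then $\beta=k$. Every integer $k\ge1$ occurs in this way, with $d=k+1$.*

Here the exponent is the number of moments needed to tell the two backgrounds apart in every direction.

## 6 CONNECTIONS TO EXISTING WORK

**Shortcut learning.** The methods of Makar et al. (2022) and Veitch et al. (2021) need examples from all four groups. Puli et al. (2024) prove that inputs and main labels alone cannot guarantee robustness. Proposition 1 describes this ambiguity exactly when $V=Y$. Mahajan et al. (2025) extrapolate to unseen groups under additive energies, which for binary labels requires three observed groups. Ying et al. (2025) handle one missing group using unlabeled target data. Proposition 5 uses two groups and no target data.

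**The value of scarce examples.** Chatterji et al. (2022) conclude that beating the minority-sample rate requires additional structure. Proposition 3 determines when the graph and a linear class supply it. The exponential term parallels the exponential value of labels in Castelli and Cover (1995). Rates of a similar two-sample form arise from the transfer exponents of Hanneke and Kpotufe (2019). Those exponents compare source and target excess risks, so they do not help when the source-optimal predictor uses the shortcut.

**Calibration and invariance.** The closest idea is due to Wald et al. (2021). In a Gaussian model, they show that calibration across environments removes spurious features, given more than twice as many environments as spurious dimensions. We use a single, fully confounded environment. Non-Gaussianity takes the place of the others, much as it gives identifiability in independent component analysis (Comon, 1994).

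**Singular estimation.** Orders of vanishing govern rates in weakly identified models (Ho and Nguyen, 2016; Yang and Wu, 2026). Comparing divergences through ideals of analytic functions is a technique from singular learning theory (Watanabe, 2009). We use it to match a kernel upper bound to a semiparametric lower bound.

## 7 DISCUSSION

Importance weighting needs overlap, but the causal graph does not always need it. For linear predictors, one exponent determines how far majority examples can replace minority examples, and a calibration penalty adapts to it.

**Limitations.** The gains rely on $f_{\rm rinv}$ being exactly linear-logistic. A richer class can contain more calibrated predictors. Our constants are not uniform over models and may grow quickly with $d$. The lower bound allows alternatives outside the families of Section 5, so a learner told the family might do better. Objective (2) is nonconvex, and we give neither a computational guarantee nor experiments.

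## A PROOFS FOR SECTION 2

**Proof of Proposition 1.** Suppose that the model exists. Under $P^\circ$, (1) and $V\perp Y$ give $V\perp(Y,X^*)$. Since $X^*$ is a function of $X$,
$$P^\circ(Y=1\mid X,V)=P^\circ(Y=1\mid X^*,V)=P^\circ(Y=1\mid X^*).$$
The right side is a function of $X$, so it equals $\sigma(s(X))$. Bayes' rule gives $Q_{1v}=e^sQ_{0v}$, which proves uniqueness. Also, $s(X)$ is almost surely a function of $X^*$, so it is independent of $V$ given $Y$. Hence $s_\#\nu=s_\#Q_{10}=e^ts_\#\mu$.

Conversely, let $s$ be calibrated, and put $Q_{10}=e^s\mu$ and $Q_{01}=e^{-s}\nu$. Then $s_\#Q_{10}=s_\#\nu$ and $s_\#Q_{01}=s_\#\mu$. So both are probability measures, and $X^*=s(X)$ satisfies the first condition in (1). The ratio $dQ_{1v}/dQ_{0v}=e^s$ is a function of $X^*$. This gives the second condition, and also $f_{\rm rinv}=\sigma(s)$. ∎

## B PROOFS FOR SECTION 4.1

**Lemma B1.** *Let $F$ be an analytic map from a neighborhood of $\theta^*$ into a separable Hilbert space $H$, and let $A\subset H$ have dense span. There are $h_1,\dots,h_N\in A$ such that $\|F\|^2\le C\sum_i\langle F,h_i\rangle^2$ near $\theta^*$.*

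*Proof.* The ring $\mathcal O$ of real analytic germs at $\theta^*$ is Noetherian and local, with maximal ideal $\mathfrak m$. By Krull's intersection theorem, every ideal satisfies $J=\bigcap_\ell(J+\mathfrak m^\ell)$. The image of $J$ in the finite-dimensional space $\mathcal O/\mathfrak m^\ell$ is closed. Hence $J$ contains any germ whose Taylor coefficients are the limits of those of a sequence in $J$.

Let $I$ be the ideal generated by the germs $\langle F,h\rangle$ with $h\in A$. Finitely many of them, $g_i=\langle F,h_i\rangle$, generate it. By the closure property, $\langle F,h\rangle\in I$ for every $h\in H$.

For an orthonormal basis $(e_j)$, Parseval's identity shows that $\sum_j\langle F,e_j\rangle^2$ converges to $\|F\|^2$ in each Taylor coefficient. Thus $\|F\|^2\in I^2$. So $\|F\|^2=\sum_{i,j}a_{ij}g_ig_j$ with analytic, locally bounded $a_{ij}$. ∎

**Proof of Proposition 2.** Divide $\Phi_{\theta^*}(\lambda)=0$ by $\lambda^2$ and let $\lambda\to\infty$. This gives $w^{*\top}\Sigma_0w^*=w^{*\top}\Sigma_1w^*=:\tau>0$. We have
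$$q_\theta(t)=(2\pi w^\top\Sigma_1w)^{-1/2}\,\mathbb E\exp\Big(-\frac{(t-b-w^\top U_1)^2}{2w^\top\Sigma_1w}\Big),$$
and similarly for $p_\theta$. Both extend holomorphically in $\theta$. Since the $U_v$ are bounded, on a small complex neighborhood of $\theta^*$,
$$|q_\theta(t)|+e^t|p_\theta(t)|\le Ce^{-0.4t^2/\tau}.$$
For real $\theta$ in that neighborhood, also $q_\theta(t)/(1+e^{-t})\ge ce^{-0.6t^2/\tau}$.

Let $H=L^2(e^{0.6t^2/\tau}dt)$ and $F(\theta)=q_\theta-e^tp_\theta$. The first bound and Cauchy's estimates show that $F$ is an analytic map into $H$. The second gives $\Gamma\le C\|F\|^2$.

(i) We have $D=\|TF\|_{\mathcal H}$, where $Tg=\int g(t)\sigma(-t)k_\gamma(t,\cdot)\,dt$. The operator $T:H\to\mathcal H$ is bounded and injective, so its adjoint has dense range. Apply Lemma B1 with $A$ equal to that range. Since $|\langle F,T^*h\rangle|\le\|h\|D$, we obtain $\|F\|\asymp D$. This proves (i).

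(ii) The functionals $g\mapsto\int t^jg(t)\,dt$ are continuous on $H$. They separate points, because each $g\in H$ has an entire Fourier transform. Lemma B1 therefore gives, for each large $K$,
$$D(\theta)\asymp\sum_{j=0}^K\Big|\int t^jq_\theta\,dt-\int t^je^tp_\theta\,dt\Big|.$$
For a measure of positive mass, the moments of orders $0,\dots,K$ correspond by a diffeomorphism to the derivatives of the same orders of its log Laplace transform at $0$. The measures $q_\theta$ and $e^tp_\theta$ agree at $\theta^*$, and their log Laplace transforms differ by $\Phi_\theta$. A diffeomorphism is locally bi-Lipschitz, so (ii) follows.

(iii) The function $D^2=\|TF\|^2$ is analytic near $\theta^*$. Hence $\omega$ is globally subanalytic on a small interval $(0,r_1)$. As $r\downarrow0$, such a function is either eventually zero or asymptotic to a nonzero multiple of a rational power of $r$ (van den Dries, 1986). Since $D$ is Lipschitz and $D(\theta^*)=0$, the power is at least $1$. ∎

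## C PROOFS FOR SECTION 4.2

Write $\tilde x=(x,1)$. Choose $r_0$ so that the ball of radius $2r_0$ about $\theta^*$ lies in $\Theta$. If $\beta<\infty$, also require that $D(\theta)\ge c\|\theta-\theta^*\|^\beta$ on this ball.

For $Q\in\mathcal N_n$, let $\theta_0$ be its parameter, $R$ its risk under $P^\circ$, and $D'$ its population penalty. Define
$$W_1=\sqrt m\,\sup_\Theta\|\nabla\hat R-\nabla R\|,\qquad W_2=\sqrt n\,\sup_\Theta|\hat D-D'|.$$

**Lemma C1.** *Uniformly over $\mathcal N_n$, $\Pr(W_i>u)\le Ce^{-cu^2}$ for $i=1,2$.*

*Proof.* The ratios $d\mu'/d\mu$ and $d\nu'/d\nu$ have second moment at most $2$. By Cauchy–Schwarz and Proposition 1, all four groups satisfy $\mathbb Ee^{c\|X\|^2}\le C$.

Each $W_i$ is bounded by a sum of at most four terms $\sup_\Theta\|\mathbb G(\theta)\|$. Here $\mathbb G$ is the normalized empirical process of one group, applied to $(\sigma(s_\theta)-y)\tilde x$ or to $\sigma(\pm s_\theta)k_\gamma(s_\theta,\cdot)$. The $\theta$-derivatives of these functions up to order $d+1$ have norm at most $C\|\tilde x\|^{d+2}$. Sobolev's inequality on $\Theta$ gives
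$$\mathbb E\sup_\Theta\|\mathbb G\|^2\le C\sum_{|j|\le d+1}\int_\Theta\mathbb E\|\partial^j\mathbb G(\theta)\|^2d\theta\le C.$$

By Theorem 2.14.5 of van der Vaart and Wellner (1996), the sub-Gaussian norm of the supremum of a normalized empirical process is at most a constant times the sum of its mean and the sub-Gaussian norm of the envelope. Apply this to the inner products of the functions above with unit vectors, with envelope $\|\tilde x\|$. ∎

**Proof of Proposition 3(i).** The $L^1$ distances from $\mu'$ to $\mu$ and from $\nu'$ to $\nu$ are at most $n^{-1/2}$. The integrands in $D$ have norm at most $1$, so
$$\sup_\Theta|D-D'|\le2n^{-1/2}.\tag{4}$$
The Hessian of $R$ is bounded above. It is bounded below by
$$\tfrac14\,\mathbb E_{\mu'}\big[\sigma'(s_\theta)\tilde X\tilde X^\top\mathbf 1\{\|X\|\le1\}\big].$$
Since $\mu$ has a positive density, this is at least $cI$ on $\Theta$ for $n\ge n_0$. Also $\nabla R(\theta_0)=0$. Hence
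$$\mathcal E_Q(f_\theta)\asymp\|\theta-\theta_0\|^2\quad\text{on }\Theta.\tag{5}$$

Let $\rho=\|\hat\theta-\theta_0\|$. By Proposition 1, $D'(\theta_0)=0$. Comparing objective (2) at $\hat\theta$ and $\theta_0$ gives
$$cm\rho^2+n\hat D(\hat\theta)^2\le\sqrt m\,W_1\rho+W_2^2.$$
With $W=1+W_1+W_2$ and (4), this yields
$$m\rho^2+nD(\hat\theta)^2\le CW^2.\tag{6}$$
In particular $\mathbb E\rho^2\le C/m$, which settles the case $\beta=\infty$.

Let $\beta<\infty$. By (6) and Lemma C1, $\Pr(\rho>r_0)\le Ce^{-cm}$. When $\rho\le r_0$, (6) and the choice of $r_0$ give $\|\hat\theta-\theta^*\|^2\le C(W^2/n)^{1/\beta}$. By (4), $D(\theta_0)\le2n^{-1/2}$, so $\|\theta_0-\theta^*\|^2\le Cn^{-1/\beta}$. Since $\Theta$ is bounded,
$$\mathbb E\rho^2\le C\min\{m^{-1},\ n^{-1/\beta}+e^{-cm}\}.$$
The claim follows from (5). ∎

**Proof of Proposition 3(ii).** Fix a small $\epsilon>0$ and let $r=\epsilon(m+n^{1/\beta})^{-1/2}$. We first find $\theta=(w,b)$ with
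$$b=-\Lambda_0(w),\qquad\|\theta-\theta^*\|\asymp r,\qquad nD(\theta)^2\le C\epsilon^2.\tag{7}$$
If $\beta=1$, any $w$ at distance $r$ from $w^*$ works, because $D$ is Lipschitz. If $\beta>1$, take a point $\theta'=(w,b')$ attaining $\omega(r)$, and replace its intercept by $-\Lambda_0(w)$. By Proposition 2(ii), this moves it by $|\kappa_0(\theta')|\le C\omega(r)=o(r)$. So $D(\theta)\le C\omega(r)$, and (7) holds.

Next we alter $\nu$ along the score to make $s_\theta$ exactly calibrated:
$$\frac{d\nu'}{d\nu}(x)=\frac{e^tp_\theta(t)}{q_\theta(t)}\quad\text{at }t=s_\theta(x).$$
This is a probability measure because $b=-\Lambda_0(w)$. Under it, $s_\theta$ has density $e^tp_\theta$. Proposition 1 gives a model $Q'$ with majority laws $(\mu,\nu')$ and parameter $\theta$. By Proposition 2(i),
$$\chi^2(\nu'\|\nu)\le\Gamma(\theta)\le C\epsilon^2/n.$$
So $Q'\in\mathcal N_n$ for small $\epsilon$.

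Let $h$ be the $L^2$ distance between square roots of densities, and write $s^*=s_{\theta^*}$. From $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$,
$$h^2(\nu',\nu)+h^2(e^{-s_\theta}\nu',e^{-s_\theta}\nu)\le\Gamma(\theta).$$
The mean value theorem and the exponential moments of $\mu,\nu$ give
$$h^2(e^{s_\theta}\mu,e^{s^*}\mu)+h^2(e^{-s_\theta}\nu,e^{-s^*}\nu)\le Cr^2.$$
Use the triangle inequality, and subadditivity of $h^2$ over independent draws. The laws of the full data under $Q'$ and $Q^*$ then satisfy $h^2\le C(n\Gamma(\theta)+mr^2)\le C\epsilon^2$. For small $\epsilon$, their total variation distance is at most $1/2$.

In any model with $Q_{00}=\mu$, the law of $X$ under $P^\circ$ is at least $\mu/4$. Pinsker's inequality therefore gives, for every predictor $f$,
$$\mathcal E_Q(f)\ge\tfrac12\|f-f_{\rm rinv}\|_{L^2(\mu)}^2.\tag{8}$$
Hence
$$\mathcal E_{Q'}(f)+\mathcal E_{Q^*}(f)\ge\tfrac14\|f_\theta-f_{\theta^*}\|^2_{L^2(\mu)}\ge cr^2.$$
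The last step restricts the integral to the unit ball. Now integrate against the minimum of the two data laws, which has mass at least $1/2$. One of the two expected excess risks must be at least $cr^2/4$. ∎

**Proof of Proposition 3(iii).** The model $Q^0$ has $Q_{10}=\mu$ and $Q_{01}=\nu$. The Kullback–Leibler divergence from its data law to that of $Q^*$ is $m(\mathbb E_\nu s^*-\mathbb E_\mu s^*)\le Cm$.

Let $\zeta=\|f_{\theta^*}-\frac12\|_{L^2(\mu)}>0$, and let $B$ be the event $\|\tilde f-\frac12\|_{L^2(\mu)}\le\zeta/2$. Suppose the expected excess risk under $Q^0$ is at most $\zeta^2/16$. Then (8) and Markov's inequality give $\Pr_{Q^0}(B)\ge1/2$. By data processing,
$$Cm\ge\tfrac12\log\frac1{\Pr_{Q^*}(B)}-\log2.$$
So $\Pr_{Q^*}(B)\ge e^{-2Cm}/4$. On $B$, (8) gives $\mathcal E_{Q^*}(\tilde f)\ge\zeta^2/8$. ∎

**Proof of Proposition 4.** Let $g=\partial_b\hat R$, and let $A\ge1$ be the weighted empirical mean of $\|\tilde x\|$. Then $|g|\le1$ and $g$ is $A$-Lipschitz. If $\bar\theta$ is interior to $\Theta$, then $g(\bar\theta)=0$. Otherwise $\|\bar\theta-\theta^*\|\ge c$. In both cases,
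$$|g(\theta^*)|\le CA\|\bar\theta-\theta^*\|.$$
The variable $g(\theta^*)$ has mean zero and is an average of four independent sample means of bounded variables. Its variance is at least $c/m$, because $w^*\ne0$. Its fourth moment is at most $C/m^2$. Hölder's inequality gives $\mathbb E|g(\theta^*)|\ge cm^{-1/2}$. Since $\mathbb EA^2\le C$, Cauchy–Schwarz gives $\mathbb E\|\bar\theta-\theta^*\|^2\ge c/m$. Now apply (5), which holds for $Q^*$ at every $n$. ∎

**Proof of Proposition 5.** The point $\theta^*$ is isolated in $\mathcal C$, so $\beta<\infty$. It is the only zero of $D$ on the compact search set. Hence $D(\theta)\ge c_\eta\|\theta-\theta^*\|^\beta$ on that set. A minimizer of $\hat D$ satisfies $D\le2W_2/\sqrt n$. Apply Lemma C1, whose bound on $W_2$ uses no minority examples, and then (5). ∎

## D PROOFS FOR SECTION 5

**Proof of Proposition 6.** (i) We first note that $\beta=1$ if and only if no nonzero direction annihilates every $\nabla\kappa_j(\theta^*)$. Indeed, by Proposition 2(ii), $D=O(r^2)$ along such a direction. If there is none, then $(\kappa_0,\dots,\kappa_K)$ has injective derivative for large $K$, and $D\ge c\|\theta-\theta^*\|$ locally.

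Here $\Lambda_1(z)=\Lambda_0(w^*+z)+b^*+z^\top\Delta$. The derivative of $\Phi_\theta(\lambda)$ at $\theta^*$ in direction $(a,a_0)$ is therefore
$$\lambda\,a^\top(\Delta-\Sigma w^*)-\frac{\mathbb E[a^\top U\,e^{(1+\lambda)w^{*\top}U}]}{\mathbb E[e^{(1+\lambda)w^{*\top}U}]}-a^\top\Sigma w^*-a_0.$$
This is analytic in $\lambda$, and the ratio is bounded. So it vanishes identically, for some $a_0$, exactly when $a^\top(\Delta-\Sigma w^*)=0$ and the ratio is constant. By uniqueness of Laplace transforms, the ratio is constant exactly when $\mathbb E[a^\top U\mid w^{*\top}U]$ is constant. Finally, $a=0$ forces $a_0=0$.

(ii) Now $U$ is a function of $w^{*\top}U$, and $a^\top U$ is nonconstant for $a\ne0$. So $\beta=1$ by (i).

Let $U$ take values $x_i$ with probabilities $\pi_i$. Let $U^w$ take the same values with probabilities $\pi^w_i\propto\pi_ie^{w^\top x_i}$. Suppose $(w,b)\in\mathcal C$. Cancelling the Gaussian variance in (3) shows that
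$$w^\top(U^{w^*}+\Sigma w^*+\Delta)\quad\text{and}\quad w^\top(U^w+\Sigma w)$$
have the same law. The variables $w^\top U^{w^*}$ and $w^\top U^w$ have the same finite support, so the two shifts agree:
$$w^\top(\Sigma w^*+\Delta)=w^\top\Sigma w.\tag{9}$$
It follows that $\pi^w(B)=\pi^{w^*}(B)$ for each level set $B$ of $i\mapsto w^\top x_i$. For level sets $B\ni i$ and $B'\ni j$, this gives
$$w^\top(x_i-x_j)=\log\frac{\pi^{w^*}(B)\,\pi(B')}{\pi(B)\,\pi^{w^*}(B')}.$$
The differences $x_i-x_j$ span $\mathbb R^d$. So $w$ lies in a finite set that does not depend on $\Delta$.

For each member of that set not parallel to $w^*$, (9) holds only for a null set of $\Delta\perp w^*$. For $w=tw^*$, (9) reads $t=t^2$. Since $b=-\Lambda_0(w)$ on $\mathcal C$, only $0$ and $\theta^*$ remain. ∎

**Proof of Proposition 7.** Each $M_{vj}(z)=\mathbb Ee^{z\xi_{vj}}$ is entire of exponential type and positive on $\mathbb R$. It has a zero, since otherwise Hadamard's factorization theorem would give $M_{vj}(z)=e^{tz}$ and make $\xi_{vj}$ constant. Let $\mathcal Z\subset\mathbb C\setminus\mathbb R$ be the countable set of all these zeros.

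If $(w,b)\in\mathcal C$, then for every complex $\lambda$,
$$\mathbb E_\nu e^{\lambda w^\top X}=e^b\,\mathbb E_\mu e^{(\lambda+1)w^\top X}.$$
Up to zero-free factors, the two sides are $\prod_jM_{1j}(\lambda w^\top a_{1j})$ and $\prod_jM_{0j}((\lambda+1)w^\top a_{0j})$.

Suppose $w^\top a_{vj}\ne0$. Its factor vanishes at some $\lambda$, so a factor on the other side vanishes there too. Thus $w^\top a_{vj}$ belongs to a pair of nonzero reals $(t_0,t_1)$ with $(\lambda+1)t_0=z_0\in\mathcal Z$ and $\lambda t_1=z_1\in\mathcal Z$. Then
$$z_0/t_0-z_1/t_1=1.$$
The numbers $z_0,z_1$ are linearly independent over $\mathbb R$, since otherwise the left side would be a real multiple of the nonreal number $z_0$. So they determine $(t_0,t_1)$. Every $w^\top a_{vj}$ therefore lies in a fixed countable set.

If the $a_{vj}$ span $\mathbb R^d$, then $w$ lies in a countable set. Otherwise it lies on countably many lines parallel to a vector $g\neq0$ orthogonal to all the $a_{vj}$. Along such a line,
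$$\kappa_1=w^\top(\nabla\Lambda_1(0)-\nabla\Lambda_0(w))$$
is a quadratic with leading coefficient $-g^\top\Sigma_0g\neq0$, so it has at most two roots. As $w$ determines $b$, the set $\mathcal C$ is countable in both cases. It cannot meet every small sphere about $\theta^*$, so $\beta<\infty$. ∎

**Proof of Proposition 8.** Let $L$ be the cumulant generating function of $S$ given $Y=0$, and $L_v$ that of $Z$ given $V=v$. Write $w=(1+\varepsilon,a)$. For $j\ge1$, (3) gives
$$\kappa_j=(1+\varepsilon)^j\big[L^{(j)}(1)-L^{(j)}(1+\varepsilon)\big]+e_j(a),$$
where
$$e_j(a)=\big(\nabla^jL_1(0)-\nabla^jL_0(a)\big)[a,\dots,a]=\delta_j(a)+O(\|a\|^{j+1}).$$

*The bound $\beta\le k$.* The function $L$ is a quadratic plus a strictly convex function of at most linear growth, so it is not a polynomial. Since it is analytic, there is $J>k$ with $L^{(J+1)}(1)\ne0$. Near $\theta^*$,
$$|\varepsilon|\le C(|\kappa_J|+\|a\|^J).$$
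On the unit sphere, $\max_{j\le k}|\delta_j|\ge c$. By homogeneity, for small $a$,
$$\|a\|^k\le C\sum_{j=1}^k|e_j(a)|\le C\sum_{j=1}^k|\kappa_j|+C|\varepsilon|.$$
Combine the two bounds, absorb $\|a\|^J$, and use Proposition 2(ii) with $K\ge J$. This gives $|\varepsilon|+\|a\|^k\le CD(\theta)$. Also $|b-b^*|\le|\kappa_0|+C\|w-w^*\|$. Hence $\|\theta-\theta^*\|^k\le CD(\theta)$.

*The bound $\beta\ge k$.* Let $u$ be the assumed root of $\delta_1,\dots,\delta_{k-1}$. The map $(r,z)\mapsto r^{-j}e_j(rz)$ is analytic and equals $\delta_j(z)$ at $r=0$. The implicit function theorem gives $z(r)\to u$ with $e_j(rz(r))=0$ for $1\le j<k$.

Take $\varepsilon=0$, $a=rz(r)$ and $b=-\Lambda_0(w)$. Then $\kappa_j=0$ for $j<k$, and $\kappa_j=O(r^k)$ for $j\ge k$. So $D(\theta)=O(r^k)$, while $\|\theta-\theta^*\|\asymp r$.

*Existence.* Let $Z\in\mathbb R^k$ have independent coordinates. Given $V=0$, let each be uniform on $[-1,1]$ plus standard Gaussian noise. Adding a small polynomial of degree at most $k$ and integral zero to the uniform density can produce any sufficiently small change in its first $k$ moments, and hence in its first $k$ cumulants. For small $\eta>0$, we may therefore choose the laws given $V=1$ so that
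$$\delta_j(a)=\eta\,(a_j^j-a_k^j)\quad(j<k),\qquad\delta_k(a)=\eta\,a_k^k.$$
These forms have no common nonzero root. The first $k-1$ vanish at $(1,\dots,1)$, where their gradients are linearly independent. ∎
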